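\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\diag}{diag}

\title{Holomorphic approximation and the precision cost of quantum eigenvalue transformation for commuting diagonalizable matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
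\maketitle

\begin{abstract}
We ask which functions of commuting non-normal matrices a quantum computer can apply to high precision. The matrices are block-encoded and have a common eigenbasis of condition number at most $\kappa$. Their joint spectrum lies in a known compact set $\Sigma\subset\C^n$, within half the block-encoding normalization. For every continuous $f$ on $\Sigma$ and every $\kappa>1$, we determine the exponent of $1/\epsilon$ in the worst-case query complexity of preparing the state $f(\bA)\ket{\psi}$, given that its norm is at least $\frac12\max|f|$. The answer depends on the largest radius $\rho(\epsilon)$ at which $f$ is locally $\epsilon$-close on $\Sigma$ to bounded holomorphic functions: $\tO(n\kappa^2/\rho(c\epsilon/\kappa))$ queries suffice, and $\Omega(1/\rho(C\epsilon^{1-\theta}))$ are necessary for every fixed $\theta\in(0,1)$. For a real-analytic function on a compact real-analytic CR manifold, the cost is polylogarithmic if the tangential Cauchy--Riemann equations hold, and is $\epsilon^{-1+o(1)}$ otherwise. On a surface with one complex tangent, every exponent $1/k$ occurs, for functions that cost $\Or(1)$ queries on normal matrices. Finally, for spectrum in a disk and $\kappa\ge2$, block-encoding the matrix with conjugated eigenvalues takes $\widetilde\Theta(\kappa^2/\epsilon)$ queries. Our bounds count queries only.
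\end{abstract}

\tableofcontents

\section{Introduction}

Many quantum algorithms apply a function to the eigenvalues of a block-encoded matrix. For one Hermitian matrix, approximation theory describes the cost of doing so. The quantum singular value transformation (QSVT) converts a polynomial approximation into a circuit~\cite{GSLW19}, and the approximate degree also gives a query lower bound~\cite{MS24}.

For several commuting matrices $\bA=(A_1,\ldots,A_n)$, Jiang and An~\cite{JA26} give two algorithms that implement $f(\bA)$. Their contour integral algorithm accepts non-normal matrices but needs $f$ to be holomorphic. Their Fourier algorithm accepts smooth functions but needs the matrices to be Hermitian. However, if the matrices are simultaneously diagonalizable, then $f(\bA)$ is defined for every function on the joint spectrum. Is either assumption needed? More precisely, which functions, on which sets of joint eigenvalues, can be applied accurately with few queries?

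In this work, we answer this question for every compact set and every continuous function. The cost is governed by the length scale at which $f$, restricted to the allowed eigenvalues, looks holomorphic. Local holomorphic approximations give a quantum algorithm. Conversely, any quantum algorithm that tolerates a fixed amount of non-normality, however small, gives local holomorphic approximations. In the real-analytic case, the two assumptions of~\cite{JA26} are thus special cases of one condition: $f$ should satisfy the Cauchy--Riemann equations along the complex directions tangent to the allowed spectrum.

\subsection{Problem statement}

For $z\in\C^n$ write $|z|=\max_j|z_j|$, and let $\Delta(w,\delta)=\{z:|z-w|<\delta\}$. Fix a nonempty compact set $\Sigma\subset\{|z|\le1/2\}$ and a continuous function $f:\Sigma\to\C$. Unless stated otherwise, $\max_\Sigma|f|=1$.

A tuple $\bA$ of $m\times m$ matrices is \emph{$\kappa$-admissible} if
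\[
\|A_j\|\le1,\qquad A_j=SD_jS^{-1},\qquad \|S\|\|S^{-1}\|\le\kappa,
\]
where the $D_j$ are diagonal and each joint eigenvalue $d_k=((D_1)_{kk},\ldots,(D_n)_{kk})$ lies in $\Sigma$. We set
\[
f(\bA)=S\diag(f(d_1),\ldots,f(d_m))S^{-1}.
\]
The case $\kappa=1$ is that of commuting normal matrices.

The input consists of $(1,a,0)$-block-encodings $U_{A_j}$ and a unitary $U_\psi$ preparing $\ket\psi$. The algorithm knows $\Sigma$, $f$ and $\kappa$, but not $S$. A \emph{query} is one use of
\[
\ket0\bra0\otimes I+\sum_{j=1}^n\ket j\bra j\otimes U_{A_j}
\]
or its inverse. Our upper bounds therefore bound the number of controlled calls to each $U_{A_j}$, and our lower bounds apply to the total number of calls. The assumption $|z|\le1/2$ can be arranged in the upper bounds by rescaling. The lower bounds do use this margin.

We study the Quantum Matrix Function Problem of~\cite{JA26}, with a promise on the output norm that separates the cost of precision from the cost of postselection.

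\begin{definition}[Query complexity]\label{def:Q}
Let $\ket f=f(\bA)\ket\psi/\|f(\bA)\ket\psi\|$. We denote by $Q_\kappa(\epsilon)$ the least $q\ge1$ such that, for all $m$ and $a$, some circuit with $q$ queries has the following property. Whenever $\bA$ is $\kappa$-admissible and $\|f(\bA)\ket\psi\|\ge1/2$, the circuit raises a flag with probability at least $1/2$, and its state conditioned on the flag is within distance $\epsilon$ of $\ket f\ket\xi$ for some workspace state $\ket\xi$. Calls to $U_\psi$ and input-independent gates are free.
\end{definition}

We compare $Q_\kappa$ with a quantity that involves no matrices.

\begin{definition}[Holomorphic approximation radius]\label{def:atlas}
A \emph{$(\delta,\epsilon)$-atlas} for $f$ is a family of holomorphic functions $h_w:\Delta(w,\delta)\to\C$, one for each $w\in\Sigma$, such that
\[
|h_w|\le2\ \text{ on }\Delta(w,\delta),\qquad |h_w-f|\le\epsilon\ \text{ on }\Sigma\cap\Delta(w,\delta).
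\]
Let $\rho(\epsilon)$ be the supremum of those $\delta\in(0,1]$ for which a $(\delta,\epsilon)$-atlas exists.
\end{definition}

Different $h_w$ need not agree away from $\Sigma$. Taking $h_w$ constant shows that $\rho(\epsilon)>0$ for $\epsilon>0$, and that $\rho(\epsilon)=\Omega(\epsilon)$ as $\epsilon\to0$ when $f$ is Lipschitz.

The notation $\tO$ hides a fixed power of the logarithms of $n$, $\kappa$ and the inverses of the radius, gap and error parameters. It hides no dependence on $m$.

\subsection{Main results}

\subsubsection{From holomorphic approximations to quantum algorithms}

\begin{result}[Informal version of Theorem~\ref{thm:upper}]
If $f$ has a $(\delta,\epsilon)$-atlas, then for $\kappa$-admissible $\bA$ one can block-encode $f(\bA)$ with normalization $\tO(\kappa)$ and error $\Or(\kappa\epsilon)$, using $\tO(n\kappa/\delta)$ queries.
\end{result}

The algorithm couples the matrices to $2n$ truncated oscillators. A linear system forces the oscillators into coherent states centered at the joint eigenvalue, and a fixed operator built from the atlas reads off the value of $f$.

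\subsubsection{From quantum algorithms to holomorphic approximations}

\begin{result}[Informal version of Theorems~\ref{thm:lower} and~\ref{thm:main}]
Fix $\kappa>1$ and $\theta\in(0,1)$. A $q$-query algorithm with error $\epsilon\le1/100$ in the sense of Definition~\ref{def:Q} yields an $(\Omega(1/q),\Or(\epsilon^{1-\theta}))$-atlas. Together with the upper bound, this gives
\[
\limsup_{\epsilon\to0}\frac{\log Q_\kappa(\epsilon)}{\log(1/\epsilon)}
=\limsup_{\epsilon\to0}\frac{\log(1/\rho(\epsilon))}{\log(1/\epsilon)}.
\]
\end{result}

In particular, the exponent is the same for all $\kappa>1$. The output of a circuit depends on both $\bA$ and $\bA^\dagger$, so it is not holomorphic in the eigenvalues. Non-normality lets us move the eigenvectors of $\bA$ away from those of $\bA^\dagger$. We continue this motion analytically until an eigenvalue $z$ and its conjugate $\bar z$ occupy different basis vectors. The circuit cannot find the vector carrying $\bar z$, and what remains is a holomorphic function of $z$.

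\subsubsection{Application to non-holomorphic functions}

\begin{result}[Informal version of Theorems~\ref{thm:CR}, \ref{thm:fractional} and~\ref{thm:conj}]
In the first two statements, $\Sigma$, $f$ and $\kappa>1$ are fixed and $\epsilon\to0$.
\begin{enumerate}
\item Let $\Sigma$ be a compact real-analytic CR submanifold and let $f$ be real-analytic. Then $Q_\kappa(\epsilon)$ is polylogarithmic if $f$ satisfies the tangential Cauchy--Riemann equations, and is $\epsilon^{-1+o(1)}$ otherwise.
\item On the surface $z_2=|z_1|^2$, $|z_1|\le1/2$, the function $(2\bar z_1)^k$ has $Q_\kappa(\epsilon)=\epsilon^{-1/k+o(1)}$, although $Q_1(\epsilon)=\Or(1)$.
\item For one $\kappa$-admissible matrix $SDS^{-1}$ with spectrum in the disk $|z|\le1/2$, and for $\kappa\ge2$ and $\epsilon\le1/40$, block-encoding $S\bar DS^{-1}$ to error $\epsilon$ takes $\widetilde\Theta(\kappa^2/\epsilon)$ queries.
\end{enumerate}
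\end{result}

\subsection{Related works}

Our starting point is~\cite{JA26}. For a polynomial of diagonalizable matrices, its contour integral bound contains the factor $C^n\kappa^{n+1}$. Our upper bound replaces this by $n\kappa^2$, up to logarithms (Section~\ref{sec:twosettings}). Polynomials and other analytic functions of one non-normal matrix are treated in~\cite{TOSU21,LS24a,ACLY24,GLS26,WLCL26}, and estimation of complex eigenvalues in~\cite{Sha19,ZWY25}.

The closest algorithmic work is that of Dalzell and Su~\cite{DS26}. They implement oblique spectral projections across a gap, and point to more general nonanalytic functions as a further goal. A gapped projection is locally constant on the spectrum, so it has an atlas with zero error. Their results also cover non-diagonalizable matrices, which ours do not.

Commuting Hermitian and normal matrices are studied in~\cite{BSS23,WZDCG26}, and commuting unitaries in~\cite{JWYZ26}. In particular, \cite{WZDCG26} proves that exact synthesis of bounded degree-$d$ polynomials of $n$ commuting Hermitian matrices, at twice the optimal normalization, has worst-case cost $\Theta(nd)$ for $d\ge3$. General frameworks for noncommuting inputs appear in~\cite{Low26,SWYZZ26}. They describe achievability through operator realizations and semidefinite conditions. We are not aware of an earlier characterization of the precision cost for arbitrary functions of non-normal matrices in terms of scalar approximation.

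Several ingredients come from earlier work. The matrix $S\bar DS^{-1}$ is studied by Nevanlinna~\cite{Nev17}. Johnson and Williams~\cite{JW75} showed that commutator Lipschitz functions are complex differentiable, which is an operator-theoretic precursor of our lower bound. The divided difference of $\bar z$ in Lemma~\ref{lem:tree}, and the logarithmic loss attached to it, are familiar from quantitative forms of the Fuglede theorem~\cite{AP11}. Measuring regularity by closeness to holomorphic functions is in the spirit of Dyn'kin~\cite{Dyn93}. We also use anti-Wick operators~\cite{Ber71}, iterated Tikhonov regularization, block preconditioning~\cite{LS24b,DS26}, the hybrid argument~\cite{BBBV97} and the polynomial method~\cite{BBCMW01}.

\subsection{Discussions}

We do not bound the number of elementary gates, which depends on how the atlas is described. The lower bound is a worst-case statement over the dimension, and uses matrices on $\Or(\log(1/\epsilon))$ qubits. We do not know whether its loss from $\epsilon$ to $\epsilon^{1-\theta}$ can be removed.

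The radius $\rho$ does not determine the dependence on $n$. On $\Sigma=\{\pm1/2\}^n$ every function has $\rho=1$. Constant functions are trivial, while applying $\prod_j(2z_j)$ to the matrices $\diag(1/2,\pm1/2)$ computes a parity and needs $\Omega(n)$ queries~\cite{BBCMW01}. So the factor $n$ in the upper bound is necessary in general. We do not claim that the factor $\kappa^2$ is optimal for each $f$.

\subsection{Organization}

Section~\ref{sec:prelim} collects notation and standard tools. Section~\ref{sec:upper} constructs the algorithm, and Section~\ref{sec:lower} proves the converse. The applications are in Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Eigenbasis norm}

Fix a $\kappa$-admissible tuple, and scale $S$ so that $\|S^{-1}\|=1$ and $\|S\|\le\kappa$. We omit tensor products with identities. For an operator $B:\mathcal X\otimes\C^m\to\mathcal Y\otimes\C^m$ put
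\[
\|B\|_S=\|S^{-1}BS\|,\qquad\text{so that}\qquad \|B\|\le\kappa\|B\|_S.
\]
For any function $F$ on $\Sigma$ whose values are operators from $\mathcal X$ to $\mathcal Y$, define
\[
F(\bA)=\sum_kF(d_k)\otimes S\ket k\bra kS^{-1}.
\]
This map respects sums and products, and $\|F(\bA)\|_S\le\sup_\Sigma\|F\|$. We write $A_j^c=S\bar D_jS^{-1}$ and $\bA^c=(A_1^c,\ldots,A_n^c)$. In general $A_j^c\ne A_j^\dagger$.

\subsection{Pencils and matrix inversion}

A \emph{pencil of size $\alpha$} in the variables $\lambda,\lambda'\in\C^n$ is a matrix-valued function
\[
H(\lambda,\lambda')=H_0+H_1\diag(\xi_1,\ldots,\xi_d)H_2,\qquad \|H_0\|\le\alpha,\quad \|H_1\|,\|H_2\|\le\sqrt\alpha,
\]
where each $\xi_i$ is one of the variables $\lambda_j,\lambda_j'$. Sizes add under sums. They are preserved by direct sums and by multiplication with fixed contractions. We evaluate a pencil at matrices by substituting them for the $\xi_i$. By a linear combination of unitaries (LCU), $H(\bA,\bA^\dagger)$ has an exact block-encoding with normalization $2\alpha$ that uses two queries. Rectangular operators are padded with zeros. The error of a block-encoding always refers to the unnormalized operator.

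\begin{lemma}[Matrix inversion by QSVT~\cite{GSLW19}]\label{lem:inv}
Suppose $B$ has an exact block-encoding with normalization $\alpha$, and $\|B^{-1}\|\le\beta$. Then $B^{-1}$ has a block-encoding with normalization $\Or(\beta)$ and error $\epsilon'$ that makes $\Or(\alpha\beta\log(2+\alpha\beta+\beta/\epsilon'))$ calls to the block-encoding of $B$ and its inverse.
\end{lemma}

\subsection{Coherent states}

We use standard properties of coherent states; see~\cite{Fol89}. Fix $\eta>0$. For $z\in\C$ let
\[
\ket z=e^{-|z|^2/(2\eta^2)}\sum_{l\ge0}\frac{(z/\eta)^l}{\sqrt{l!}}\,e_l\in\ell^2(\mathbb N),
\]
and for $z\in\C^n$ take the tensor product. The map $(Vv)(z)=(\pi\eta^2)^{-n/2}\braket{z|v}$ is an isometry into $L^2(\C^n)$. The anti-Wick operator of a bounded measurable function $h$ is $\Op(h)=V^\dagger hV$. It has the following properties.
\begin{enumerate}
\item[(a)] $\Op(1)=I$ and $\|\Op(h)\|\le\sup|h|$.
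\item[(b)] $\|\Op(h)\ket\lambda\|^2\le\mathbb E|h(z)|^2$, where $z$ has the Gaussian density $|V\ket\lambda|^2$. Under this density, $\Pr(|z-\lambda|\ge s)\le ne^{-s^2/\eta^2}$.
\item[(c)] Suppose $h$ is holomorphic on $\Delta(\lambda,s)$, vanishes at $\lambda$, and is zero outside this polydisk. Then $\Op(h)\ket\lambda=0$.
\end{enumerate}
For (c), a displacement operator reduces to $\lambda=0$. The coordinates of $\Op(h)\ket0$ are then multiples of $\int h(z)z^le^{-\|z\|_2^2/\eta^2}\,\mathrm dz$ with $l\in\mathbb N^n$. These integrals vanish by the mean value property.

For an integer $r\ge1$ and $\lambda\in\C$, define $L(\lambda):\C^{r+1}\to\C^r$ by
\[
(L(\lambda)v)_l=\eta\sqrt{l+1}\,v_{l+1}-\lambda v_l,\qquad 0\le l<r.
\]
Its kernel is spanned by the unit vector $g_\lambda$ obtained by truncating $\ket\lambda$ to $e_0,\ldots,e_r$ and normalizing.

\begin{lemma}\label{lem:L}
The pseudoinverse of $L=L(\lambda)$ satisfies $L^+L=I-g_\lambda g_\lambda^\dagger$, and its Frobenius norm is at most $\eta^{-1}\sqrt{1+\ln r}$.
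\end{lemma}
\begin{proof}
The first claim follows from the description of the kernel. Let $\mathsf a$ be the annihilation operator. Then $LL^\dagger$ is the compression of $(\eta\mathsf a-\lambda)(\eta\mathsf a-\lambda)^\dagger$ to $e_0,\ldots,e_{r-1}$. By displacement, the latter operator is unitarily equivalent to $\eta^2\mathsf a\mathsf a^\dagger$, whose eigenvalues are $\eta^2,2\eta^2,\ldots$. By the min--max principle, the $l$-th smallest eigenvalue of $LL^\dagger$ is at least $l\eta^2$. Hence $\|L^+\|_F^2\le\eta^{-2}\sum_{l=1}^r1/l$.
\end{proof}

\section{Upper bound}\label{sec:upper}

In this section we only need $|f|\le1$. Suppose that $f$ has a $(\delta,\epsilon)$-atlas with $0<\delta,\epsilon\le1$, and set
\begin{equation}\label{eq:param}
N=2n,\qquad \tau=\frac{\epsilon}{13},\qquad \eta=\frac{\delta}{8\sqrt{\ln(n/\tau^2)}},\qquad r=\lceil2/\eta^2\rceil.
\end{equation}
For $\lambda\in\Sigma$, write $\lambda_{n+j}=\lambda_j$ and $g(\lambda)=g_{\lambda_1}\otimes\cdots\otimes g_{\lambda_N}$. We first turn the atlas into one operator on $N$ modes. The first $n$ modes select a function of the atlas, and the other $n$ evaluate it.

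\begin{proposition}[Approximation error of the anti-Wick operator]\label{prop:M}
There is an operator $M$ on $(\C^{r+1})^{\otimes N}$ with $\|M\|\le2$ such that
\[
\|(M-f(\lambda))g(\lambda)\|\le2\epsilon\qquad\text{for all }\lambda\in\Sigma.
\]
\end{proposition}
\begin{proof}
Extend each $h_w$ by zero. Choose a finite $\delta/8$-net in $\Sigma$ and a measurable map $p$ that sends each point of $\C^n$ to a nearest net point. Let $M_\infty$ be the anti-Wick operator on $2n$ modes of the function $(w,z)\mapsto h_{p(w)}(z)$. Then $\|M_\infty\|\le2$. Since $V^\dagger$ is a contraction on the first $n$ modes,
\[
\|(M_\infty-f(\lambda))\ket\lambda\ket\lambda\|^2\le\mathbb E_w\|(\Op(h_{p(w)})-f(\lambda))\ket\lambda\|^2,
\]
where $w$ has the Gaussian density in (b).

The event $|w-\lambda|\ge\delta/8$ has probability at most $\tau^2$, and the norm inside the expectation is always at most $3$. If $|w-\lambda|<\delta/8$, then $|p(w)-\lambda|<3\delta/8$. In that case $h=h_{p(w)}$ is holomorphic on $\Delta(\lambda,\delta/8)$, and $|h(\lambda)-f(\lambda)|\le\epsilon$. Split $h-h(\lambda)$ into its parts inside and outside this polydisk. The first contributes zero by (c), and the second at most $4\tau$ by (b). Thus
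\[
\|(M_\infty-f(\lambda))\ket\lambda\ket\lambda\|\le\epsilon+7\tau.
\]

Let $M$ be the compression of $M_\infty$ to the truncated modes. The squared coordinates of $\ket{\lambda_j}$ form a Poisson distribution with mean at most $r/8$. Its mass above $r$ is at most $(e/8)^r\le e^{-r}\le\tau^2/n$. Hence $\|g(\lambda)-\ket\lambda\ket\lambda\|\le2\tau$, and the total error is at most $\epsilon+7\tau+6\tau=2\epsilon$.
\end{proof}

\subsection{Linear system}

If an operator $X$ on the $N$ modes has trace $1$ and range spanned by $g(\lambda)$, then $\Tr(XM)$ approximates $f(\lambda)$. These conditions on $X$ form a linear system whose coefficients are affine in $\lambda$. However, the trace is a functional of exponentially large Frobenius norm. We avoid this by tracing out one mode at a time and constraining each partial trace.

Put $Y=XM$. For $0\le s\le N$, let $X_s$ and $Y_s$ be the partial traces of $X$ and $Y$ over modes $s+1,\ldots,N$. Let $\mathcal X$ be the space of all operators $X$, with the Hilbert norm
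\[
\|X\|_{\mathcal X}^2=\|X\|_F^2+|X_0|^2+|Y_0|^2+\frac1N\sum_{s=1}^N\left(\|X_s\|_F^2+\|Y_s\|_F^2\right).
\]
This norm does not depend on $\lambda$, and the output functional $\omega(X)=\Tr(XM)$ has norm at most $1$. Write $L_s$ for $L(\lambda_s)$ acting on mode $s$, and set
\[
\beta=\eta^{-1}\sqrt{1+\ln r},\qquad \gamma_0=\frac1{N\beta}.
\]
With Frobenius norms on the target, define
\begin{equation}\label{eq:system}
\begin{gathered}
T'(\lambda)X=N^{-1/2}\bigl(L_sX,\ L_sX_s,\ L_sY_s\bigr)_{s=1}^N,\\
T(\lambda)X=\bigl(\gamma_0\Tr X,\ T'(\lambda)X\bigr),\qquad b=(\gamma_0,0).
\end{gathered}
\end{equation}
The map $X\mapsto N^{-1/2}(X,X_s,Y_s)_{s=1}^N$ is a contraction on $\mathcal X$, and $\eta\sqrt r\le\sqrt3$. So $T$ is a pencil of size $\Or(1)$ in the unprimed variables.

\begin{lemma}\label{lem:system}
For every $\lambda\in\Sigma$ the following hold, with absolute constants.
\begin{enumerate}
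\item The equation $T(\lambda)X=b$ has a solution.
\item The nonzero singular values of $T(\lambda)$ are $\Omega(\gamma_0)$.
\item If $T(\lambda)X=\xi b$ with $\xi\in\C$, then $|\omega(X)-f(\lambda)\xi|\le2\epsilon\|X\|_{\mathcal X}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Pi_s$ project mode $s$ onto $g_{\lambda_s}$, and let $\Pi=g(\lambda)g(\lambda)^\dagger$. If $X=\Pi X$, then $Y=\Pi Y$, $X_s=\Pi_sX_s$ and $Y_s=\Pi_sY_s$, so $T'X=0$. In particular $T\Pi=b$, which proves the first claim. For every $X$, Lemma~\ref{lem:L} gives
\begin{equation}\label{eq:offkernel}
\|(I-\Pi)X\|_F^2\le\sum_s\|(I-\Pi_s)X\|_F^2\le N\beta^2\|T'X\|^2.
\end{equation}
Hence $TX=\xi b$ implies $X=\Pi X$ and $\Tr X=\xi$. Then
\[
\omega(X)-f(\lambda)\xi=g(\lambda)^\dagger X(M-f(\lambda))g(\lambda),
\]
and Proposition~\ref{prop:M} gives the third claim.

If $B$ acts on mode $s$ alone, the Cauchy--Schwarz inequality gives $\|\Tr_s(BW)\|_F\le\|B\|_F\|W\|_F$. Using $I=\Pi_s+L_s^+L_s$, we obtain
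\[
\|X_{s-1}\|_F\le\|X_s\|_F+\beta\|L_sX_s\|_F,
\]
and likewise for $Y$. Now $\sum_s\|L_sX_s\|_F$ and $\sum_s\|L_sY_s\|_F$ are at most $N\|T'X\|$, and $\|Y\|_F\le2\|X\|_F$. Therefore
\begin{equation}\label{eq:normbound}
\|X\|_{\mathcal X}=\Or\bigl(\|X\|_F+\|T'X\|/\gamma_0\bigr).
\end{equation}
Given $X$, put $X'=(I-\Pi)X$ and $X''=X'+(\Tr X-\Tr X')\Pi$. Then $T'X'=T'X$ and $TX''=TX$. By \eqref{eq:offkernel} and \eqref{eq:normbound}, $\|X'\|_{\mathcal X}=\Or(\|TX\|/\gamma_0)$ and $\|\Pi\|_{\mathcal X}=\Or(1)$. Also $|\Tr X'|\le\|X'\|_{\mathcal X}$ and $|\Tr X|\le\|TX\|/\gamma_0$. Thus every vector $TX$ has a preimage of norm $\Or(\|TX\|/\gamma_0)$, which is the second claim.
\end{proof}

\subsection{Approximate conjugation}

We want a solution of the matrix version of \eqref{eq:system} that is bounded in the norm $\|\cdot\|_S$. The usual least squares method uses $\bA^\dagger$ and controls the ordinary norm. To control $\|\cdot\|_S$ we need $\bA^c$, which is not given. We now construct a substitute that can be placed inside a linear system.

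\begin{lemma}\label{lem:tree}
Let $0<\mu\le1$. There are a finite-dimensional Hilbert space $\mathcal U$, an operator $Z$ on it, and functionals $c_0,c_1$ with the following property. For every $\lambda\in\C$ with $|\lambda|\le1$, there are a vector $u_\lambda$ and a functional $\phi_\lambda$ such that
\[
c_0u_\lambda=1,\qquad \|(Z-\lambda)u_\lambda\|\le\mu\|u_\lambda\|,\qquad c_1=\bar\lambda c_0+\phi_\lambda(Z-\lambda).
\]
The norms of $Z,c_0,c_1,u_\lambda,\phi_\lambda$ are all $\Or(K)$, where $K=\lceil\log_2(2/\mu)\rceil$.
\end{lemma}
\begin{proof}
Consider the dyadic subsquares $R$ of $R_0=[-1,1]^2\subset\C$ of generations $0,\ldots,K$. Let $z_R$ be the center of $R$ and $R^-$ its parent. Generation $k\ge1$ has $4^k$ squares, each with $|z_R-z_{R^-}|=\sqrt2\,2^{-k}$. Give the functions on this tree the norm
\[
\|\phi\|^2=|\phi(R_0)|^2+\sum_{R\ne R_0}|\phi(R)-\phi(R^-)|^2.
\]
Let $\mathcal U$ be the dual space, so that functions on the tree are functionals on $\mathcal U$. The evaluations $\mathrm{ev}_R$ form a basis of $\mathcal U$ and have norm at most $\sqrt{K+1}$.

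Define $Z\,\mathrm{ev}_R=z_R\,\mathrm{ev}_R$. For $R$ of generation $k\ge1$,
\[
|z_R\phi(R)-z_{R^-}\phi(R^-)|\le\sqrt2\,|\phi(R)-\phi(R^-)|+2^{-k}\sqrt{2(K+1)}\,\|\phi\|.
\]
Summing squares gives $\|Z\|=\Or(K)$. Next set
\[
c_0(R)=1,\qquad c_1(R)=\bar z_R,\qquad \phi_\lambda(R)=\frac{\overline{z_R-\lambda}}{z_R-\lambda},
\]
with $\phi_\lambda(R)=1$ if $z_R=\lambda$. The identity for $c_1$ holds at each $R$, and $\|c_0\|=1$, $\|c_1\|=\sqrt{2K}$. In generation $k$,
\[
|\phi_\lambda(R)-\phi_\lambda(R^-)|=\Or\bigl(\min\{1,2^{-k}/|z_R-\lambda|\}\bigr).
\]
There are $\Or(l+1)$ centers of this generation with $l\le2^k|z_R-\lambda|<l+1$, and only $l=\Or(2^k)$ occurs. So generation $k$ contributes $\Or(k)$ to $\|\phi_\lambda\|^2$, and $\|\phi_\lambda\|=\Or(K)$. Finally, take $u_\lambda=\mathrm{ev}_R$ for a square of generation $K$ containing $\lambda$. Then $|z_R-\lambda|\le\mu$.
\end{proof}

\begin{proposition}\label{prop:transfer}
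Let $H$ be a square pencil of size $\Or(1)$ with $\|H(\lambda,\bar\lambda)^{-1}\|\le1/\gamma$ on $\Sigma$, where $0<\gamma\le1$. For every $\kappa$-admissible $\bA$ there is a tuple $\widetilde\bA$ such that
\begin{equation}\label{eq:close}
\|H(\bA,\widetilde\bA)-H(\bA,\bA^c)\|_S\le\gamma/4.
\end{equation}
Moreover, for each $\epsilon'>0$, one circuit with $\tO(\kappa/\gamma)$ queries block-encodes $H(\bA,\widetilde\bA)^{-1}$ for all such $\bA$, with normalization $\tO(\kappa/\gamma)$ and error $\epsilon'$.
\end{proposition}
\begin{proof}
Use Lemma~\ref{lem:tree} with a value of $\mu$ chosen below. Let $G(\lambda)=\binom{c_0}{Z-\lambda}$, a map from $\mathcal U$ to $\mathcal V=\C\oplus\mathcal U$. On $(\mathcal U\oplus\mathcal V)\otimes\C^m$ define
\[
J_j=\begin{pmatrix}\mu I&G(A_j)^\dagger\\G(A_j)&-\mu I\end{pmatrix}.
\]
This matrix is Hermitian and $J_j^2\ge\mu^2I$, so $\|\mu J_j^{-1}\|\le1$. With the column $\iota=(0,(1,0))$ and the row $c=(c_1,0)$, put
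\[
\widetilde A_j=cJ_j^{-1}\iota.
\]
Let $u_j$ and $v_j$ be the values at $A_j$ of the column-valued functions
\[
(u_\lambda,0)\qquad\text{and}\qquad\bigl(u_\lambda,(0,\mu^{-1}(Z-\lambda)u_\lambda)\bigr).
\]
Let $y_j$ be the value at $A_j$ of the row-valued function $(0,(\bar\lambda,\phi_\lambda))$. All three have $S$-norm $\Or(K)$. Lemma~\ref{lem:tree} gives
\[
J_ju_j=\iota+\mu v_j,\qquad y_jJ_j=c-\mu y_j,\qquad y_j\iota=A_j^c.
\]
Note that the block $G(A_j)^\dagger$ does not enter these products. It follows that
\[
J_j^{-1}\iota=u_j-\mu J_j^{-1}v_j,\qquad cJ_j^{-1}=y_j(I+\mu J_j^{-1}),\qquad \widetilde A_j-A_j^c=\mu y_jJ_j^{-1}\iota.
\]
Since $\|u_jS\|,\|v_jS\|=\Or(\kappa K)$ and $\|S^{-1}y_j\|=\Or(K)$, we obtain
\begin{equation}\label{eq:onesided}
\|J_j^{-1}\iota S\|=\Or(\kappa K),\qquad \|S^{-1}cJ_j^{-1}\|=\Or(K),\qquad \|\widetilde A_j-A_j^c\|_S=\Or(\mu\kappa K^2).
\end{equation}
Take $\mu$ to be a small constant multiple of $\gamma/(\kappa\ln^2(2\kappa/\gamma))$. Then \eqref{eq:close} holds. Hence $\widetilde H=H(\bA,\widetilde\bA)$ is invertible, with $\|\widetilde H^{-1}\|_S\le2/\gamma$.

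To implement the inverse, write $\widetilde H=H(\bA,0)+H_1\boldsymbol c\boldsymbol J^{-1}\boldsymbol\iota H_2$. The bold symbols are direct sums over the diagonal positions that carry primed variables, and $H_1,H_2$ are restricted to those positions. Thus $\widetilde H$ is a Schur complement of
\[
\mathbb H=\begin{pmatrix}H(\bA,0)&H_1\boldsymbol c\\\boldsymbol\iota H_2&-\boldsymbol J\end{pmatrix},
\]
which is a pencil of size $\Or(K)$ evaluated at $(\bA,\bA^\dagger)$. Its inverse is
\[
\mathbb H^{-1}=\begin{pmatrix}I\\\boldsymbol J^{-1}\boldsymbol\iota H_2\end{pmatrix}\widetilde H^{-1}\begin{pmatrix}I&H_1\boldsymbol c\boldsymbol J^{-1}\end{pmatrix}-\begin{pmatrix}0&0\\0&\boldsymbol J^{-1}\end{pmatrix}.
\]
Insert $\widetilde H^{-1}=S(S^{-1}\widetilde H^{-1}S)S^{-1}$ and apply \eqref{eq:onesided}. This gives
\[
\|\mathbb H^{-1}\|=\Or(\kappa K^2/\gamma+1/\mu)=\tO(\kappa/\gamma).
\]
Apply Lemma~\ref{lem:inv} to $\mathbb H$ and select the upper left block.
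\end{proof}

\subsection{Quantum algorithm}

We solve \eqref{eq:system} by iterated Tikhonov regularization, with $\widetilde\bA$ in place of $\bA^\dagger$. The error in $\widetilde\bA$ affects which solution the iteration approaches, but the limit is still an exact solution.

\begin{proposition}\label{prop:solver}
Let $T$ be a pencil of size $\Or(1)$ in the unprimed variables, and let $b$ be a fixed vector with $\|b\|=\Or(\gamma)$, where $0<\gamma\le1$. Suppose that for each $\lambda\in\Sigma$ the equation $T(\lambda)x=b$ is solvable and the nonzero singular values of $T(\lambda)$ are at least $\gamma$. Then one circuit with $\tO(\kappa/\gamma)$ queries block-encodes, for every $\kappa$-admissible $\bA$, an operator $\mathsf X$ satisfying
\[
T(\bA)\mathsf X=b\otimes I_m,\qquad \|\mathsf X\|_S\le2\|b\|/\gamma,
\]
with normalization $\tO(\kappa)$ and any prescribed error $\epsilon'\in(0,1]$.
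\end{proposition}
\begin{proof}
Let $\nu=\gamma/3$, and consider the pencil
\[
B(\lambda,\lambda')=\begin{pmatrix}\nu I&T(\overline{\lambda'})^\dagger\\T(\lambda)&-\nu I\end{pmatrix}.
\]
As for $J_j$, we have $\|B(\lambda,\bar\lambda)^{-1}\|\le1/\nu$. For an integer $p$, collect the equations
\begin{equation}\label{eq:iteration}
B\begin{pmatrix}x_t\\y_t\end{pmatrix}-\begin{pmatrix}\nu x_{t-1}\\0\end{pmatrix}=\begin{pmatrix}0\\b\end{pmatrix},\qquad t=1,\ldots,p,\qquad x_0=0,
\end{equation}
into one system. Its matrix is $H=I_p\otimes B-\nu\mathcal N$, where $\mathcal N$ is a strictly block lower triangular contraction. A finite Neumann series gives $\|H(\lambda,\bar\lambda)^{-1}\|\le p/\nu$. Apply Proposition~\ref{prop:transfer} with $\nu/p$ in place of $\gamma$, and let $x_t$ now denote the solution at $(\bA,\widetilde\bA)$. The right-hand side has norm $\sqrt p\,\|b\|$. For logarithmic $p$, we thus block-encode $x_p$ to error $\epsilon'/2$, with normalization $\tO(\kappa)$ and $\tO(\kappa/\gamma)$ queries.

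Let $x_*$ be the value at $\bA$ of $T(\lambda)^+b$, so that $\|x_*\|_S\le\|b\|/\gamma$. Let $P$ be the value at $\bA$ of the orthogonal projection onto $\ker T(\lambda)$, and let $P^\perp=I-P$. Write $W$ for the upper left block of $\nu B(\bA,\widetilde\bA)^{-1}$. Whatever $\widetilde\bA$ is,
\[
B(\bA,\widetilde\bA)\begin{pmatrix}x_*\\0\end{pmatrix}=\begin{pmatrix}\nu x_*\\b\end{pmatrix},\qquad
B(\bA,\widetilde\bA)\begin{pmatrix}P\\0\end{pmatrix}=\begin{pmatrix}\nu P\\0\end{pmatrix}.
\]
So $WP=P$, and $E_t=x_t-x_*$ satisfies $E_t=WE_{t-1}$.

With $\bA^c$ in place of $\widetilde\bA$, the operator $W$ would be the value $W_0$ at $\bA$ of $\nu^2(\nu^2+T(\lambda)^\dagger T(\lambda))^{-1}$. It satisfies $\|W_0P^\perp\|_S\le1/10$. By \eqref{eq:close}, the two versions of $B$ differ by at most $\nu/4$ in $S$-norm, so $\|W-W_0\|_S\le1/3$. Hence $\|WP^\perp\|_S\le1/2$. From $E_t=PE_{t-1}+WP^\perp E_{t-1}$ we get
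\[
\|P^\perp E_t\|_S\le2^{-t}\|x_*\|_S,\qquad \|PE_t-PE_{t-1}\|_S\le2^{-t}\|x_*\|_S.
\]
Since $PE_0=0$, the operator $\mathsf X=x_*+PE_p$ is an exact solution with $\|\mathsf X\|_S\le2\|x_*\|_S$. Finally, $\|\mathsf X-x_p\|=\Or(\kappa2^{-p})$, which is at most $\epsilon'/2$ for some $p=\Or(\log(2\kappa/\epsilon'))$.
\end{proof}

The algorithm applies Proposition~\ref{prop:solver} to the system \eqref{eq:system}, and then applies the fixed contraction $\omega$. Its output is a block-encoding of $\omega\mathsf X$.

\subsection{Complexity analysis}

By Lemma~\ref{lem:system} we may take $\gamma=\Theta(\gamma_0)$, and \eqref{eq:param} gives $1/\gamma_0=\tO(n/\delta)$. To bound the error, let $\xi\in\C^m$ and expand
\[
S^{-1}\mathsf XS\xi=\sum_kX^{(k)}\otimes\ket k.
\]
The equation $T(\bA)\mathsf X=b\otimes I_m$ says that $T(d_k)X^{(k)}=\xi_kb$ for each $k$. The third part of Lemma~\ref{lem:system} then yields
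\[
\|S^{-1}(\omega\mathsf X-f(\bA))S\xi\|^2=\sum_k|\omega(X^{(k)})-f(d_k)\xi_k|^2\le4\epsilon^2\|\mathsf X\|_S^2\|\xi\|^2.
\]
Since $\|\mathsf X\|_S=\Or(1)$, we have $\|\omega\mathsf X-f(\bA)\|=\Or(\kappa\epsilon)$. We take $\epsilon'=\epsilon$.

To prepare a state, we apply the block-encoding to $\ket\psi$ and use fixed-point amplitude amplification~\cite{GSLW19}. If $\|f(\bA)\ket\psi\|\ge\sigma$, normalizing the output multiplies the error by at most $2/\sigma$, and $\tO(\kappa/\sigma)$ rounds suffice. This proves the following theorem.

\begin{theorem}[Complexity of the coherent state approach]\label{thm:upper}
There is an absolute constant $C_0\ge1$ with the following property. Suppose $|f|\le1$ on $\Sigma$ and $f$ has a $(\delta,\epsilon)$-atlas, where $0<\delta,\epsilon\le1$. Then $f(\bA)$ can be block-encoded for all $\kappa$-admissible $\bA$, with normalization $\tO(\kappa)$ and error $C_0\kappa\epsilon$, using
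\[
\tO\left(\frac{n\kappa}{\delta}\right)
\]
queries. Given a bound $\|f(\bA)\ket\psi\|\ge\sigma\ge2C_0\kappa\epsilon$, the state $\ket f$ can be prepared with error $2C_0\kappa\epsilon/\sigma$ and success probability at least $1/2$, using $\tO(n\kappa^2/(\delta\sigma))$ queries and $\tO(\kappa/\sigma)$ calls to $U_\psi$.
\end{theorem}

\section{Lower bound}\label{sec:lower}

We now recover an atlas from an arbitrary algorithm.

\subsection{Complexified circuit}

For matrices of norm less than $1$, define
\[
U(A,B)=\begin{pmatrix}A&(I-AB)^{1/2}\\(I-BA)^{1/2}&-B\end{pmatrix},
\]
with square roots given by the binomial series. The matrix $U(A,A^\dagger)$ is the Halmos unitary dilation of $A$, and its inverse is $U(A^\dagger,A)$.

Fix a $q$-query circuit and fix $U_\psi$. Measurements are deferred to the end. Replace each $U_{A_j}$ by $U(A_j,B_j)$ and each $U_{A_j}^\dagger$ by $U(B_j,A_j)$. Let $\Psi(\bA,\bB)$ be the component of the resulting vector in which the flag is raised. It is holomorphic in the entries of $\bA$ and $\bB$. When $\bB=\bA^\dagger$, it is the unnormalized output of an actual run.

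\begin{lemma}\label{lem:growth}
Suppose $\|A_j^0\|\le1/2$, and $\|A_j-A_j^0\|,\|B_j-A_j^{0\dagger}\|\le\tau\le1/(25q)$ for all $j$. Then each substituted query is within $2\tau$ of the unitary query at $(\bA^0,\bA^{0\dagger})$. Every segment of the substituted circuit has norm at most $1.1$, and
\[
\|\Psi(\bA,\bB)-\Psi(\bA^0,\bA^{0\dagger})\|\le0.1.
\]
\end{lemma}
\begin{proof}
The products $A_jB_j$ and $B_jA_j$ change by at most $5\tau/4$ and have norm at most $9/16$. On this ball, the binomial series shows that $X\mapsto(I-X)^{1/2}$ has Lipschitz constant at most $2/\sqrt7$. So the diagonal and off-diagonal parts of $U$ each change by at most $\tau$. The other claims follow from $(1+2\tau)^q\le e^{2/25}<1.1$ by telescoping.
\end{proof}

We will move the eigenvectors along the following family of $2\times2$ idempotents, where $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices:
\begin{equation}\label{eq:idempotent}
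P(t)=e^{-t\sigma_y/2}\,\frac{I+\sigma_x}{2}\,e^{t\sigma_y/2}=\frac12\bigl(I+\cosh t\,\sigma_x+\ii\sinh t\,\sigma_z\bigr).
\end{equation}
We have $\|P(t)\|\le e^{|t|}$ for all complex $t$. For real $t$, $P(t)^\dagger=P(-t)$, and $P(t)$ is diagonalized with condition number $e^{|t|}$. At $t_*=-\ii\pi/2$,
\begin{equation}\label{eq:separate}
P(t_*)=\diag(1,0),\qquad P(-t_*)=\diag(0,1).
\end{equation}

\subsection{Complexity analysis}

\begin{theorem}[Atlas from an algorithm]\label{thm:lower}
Let $\kappa>1$ and $0<\theta<1$. There is a constant $\Gamma\ge1$, depending only on $\theta$ and $\min\{\kappa,2\}$, with the following property. If $0<\epsilon\le1/100$ and $q=Q_\kappa(\epsilon)$, then $f$ has a
\[
\left(\frac1{25\Gamma q},\ 13\Gamma\epsilon^{1-\theta}\right)\text{-atlas}.
\]
\end{theorem}
\begin{proof}
Let $\ell=\ln\min\{\kappa,2\}$, and let $R_0>1$ solve $R_0-R_0^{-1}=\pi/\ell$. Put
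\[
R=R_0^{1/\theta},\qquad \Gamma=e^{\ell R},\qquad \delta=\frac1{25\Gamma q}.
\]
Multiplying $f$ by a phase does not affect the statement, so assume that $f(z_*)=1$ for some $z_*\in\Sigma$. Take the circuit for $a=1$ and a dimension $m\ge2+\epsilon^{-2}$, with system basis $\ket0,\ldots,\ket{m-1}$. Fix $\ket\psi=(\ket0+\ket1)/\sqrt2$. For a vector $\Psi$ on the system and workspace, write $\Psi_k=(\bra k\otimes I)\Psi$.

\emph{Step 1: definition of $h_w$.} Fix $w\in\Sigma$ and set
\[
A_j^0=z_{*,j}\ket0\bra0+w_j(I-\ket0\bra0),\qquad \Psi^0=\Psi(\bA^0,\bA^{0\dagger}).
\]
This is a valid input, and its target is proportional to $\ket0+f(w)\ket1$. Correctness gives
\[
\alpha:=\|\Psi_0^0\|\ge\frac1{\sqrt2}\left(\frac1{\sqrt2}-\epsilon\right)\ge0.49,\qquad \|\Psi_1^0\|\le\alpha+0.02.
\]
Let $\chi=\Psi_0^0/\alpha$. For $z\in\Delta(w,\delta)$ define, with tuples understood componentwise,
\[
\Phi(z)=\Psi\bigl(\bA^0+(z-w)\ket1\bra1,\ \bA^{0\dagger}\bigr),\qquad
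h_w(z)=\frac{\chi^\dagger\Phi_1(z)}{\chi^\dagger\Phi_0(z)}.
\]
The second argument of $\Psi$ is fixed, so $\Phi$ is holomorphic in $z$. By Lemma~\ref{lem:growth}, the denominator has modulus at least $\alpha-0.1\ge0.39$, and the numerator has modulus at most $\alpha+0.12$. Thus $h_w$ is holomorphic and $|h_w|\le2$.

\emph{Step 2: analytic continuation.} Let $z\in\Sigma\cap\Delta(w,\delta)$. For $2\le i<m$, let $P_i(t)$ act as $P(t)$ on the ordered basis $\ket1,\ket i$, and as zero on the other basis vectors. Set
\[
\bA(t)=\bA^0+(z-w)P_i(t),\qquad \bB(t)=\bA^{0\dagger}+\overline{(z-w)}P_i(-t),
\]
and let $\Psi^{(i)}(t)=\Psi(\bA(t),\bB(t))$. Define
\[
\varphi(t)=\frac{f(z)+f(w)}2+\ii\sinh t\,\frac{f(z)-f(w)}2,\qquad
E(t)=\Psi_1^{(i)}(t)-\varphi(t)\Psi_0^{(i)}(t).
\]
We have $|\varphi(t)|\le e^{|t|}$. Lemma~\ref{lem:growth} applies for $|t|\le\ell R$. On this disk $E$ is holomorphic and $\|E(t)\|\le3\Gamma$.

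For real $t\in[-\ell,\ell]$, we have $\bB(t)=\bA(t)^\dagger$, and $\bA(t)$ is $\kappa$-admissible with joint eigenvalues $z_*,w,z$. The coordinates $0$ and $1$ of $f(\bA(t))\ket\psi$ are $1/\sqrt2$ and $\varphi(t)/\sqrt2$. So the promise on the output norm holds, and $\bra1-\varphi(t)\bra0$ annihilates the target. Since $|\varphi(t)|\le2$ here, correctness gives $\|E(t)\|\le3\epsilon$.

The map $t=\ell(\zeta+\zeta^{-1})/2$ sends the unit circle to $[-\ell,\ell]$, the annulus $1\le|\zeta|\le R$ into the disk $|t|\le\ell R$, and $-\ii R_0$ to $t_*$. Hadamard's three circles theorem, applied to the inner product of $E$ with each unit vector, gives
\begin{equation}\label{eq:threecircles}
\|\Psi_1^{(i)}(t_*)-f(z)\Psi_0^{(i)}(t_*)\|=\|E(t_*)\|\le3\Gamma^\theta\epsilon^{1-\theta}\qquad\text{for every }i.
\end{equation}

\emph{Step 3: removing the conjugate.} By \eqref{eq:separate},
\[
\bA(t_*)=\bA^0+(z-w)\ket1\bra1,\qquad \bB(t_*)=\bA^{0\dagger}+\overline{(z-w)}\ket i\bra i.
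\]
All these matrices are diagonal. Hence the queries defining $\Psi^{(i)}(t_*)$ and $\Phi(z)$ differ only on the component where the queried register holds $\ket i$. By Lemma~\ref{lem:growth}, they differ there by at most $4\delta$.

Let $v_l$ be the vector before the $l$-th query in the computation of $\Phi(z)$. It does not depend on $i$, and $\|v_l\|\le1.1$. Telescoping gives
\[
\|\Psi^{(i)}(t_*)-\Phi(z)\|\le4.4\,\delta\sum_{l=1}^q\|(\bra i\otimes I)v_l\|,
\]
where $\bra i$ acts on the queried register. By the Cauchy--Schwarz inequality, the average of the right-hand side over $i$ is at most $4.84\,q\delta/\sqrt{m-2}\le\epsilon$. Choose an $i$ for which it is at most $\epsilon$. Then \eqref{eq:threecircles} gives
\[
\|\Phi_1(z)-f(z)\Phi_0(z)\|\le3\Gamma^\theta\epsilon^{1-\theta}+2\epsilon\le5\Gamma\epsilon^{1-\theta}.
\]
Apply $\chi^\dagger$ and divide by $\chi^\dagger\Phi_0(z)$. We obtain $|h_w(z)-f(z)|\le13\Gamma\epsilon^{1-\theta}$.
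\end{proof}

We combine this with Theorem~\ref{thm:upper}, applied with $\sigma=1/2$ to an atlas of error $\epsilon/(4C_0\kappa)$ and radius $\frac12\rho(\epsilon/(4C_0\kappa))$.

\begin{theorem}[Characterization of the precision cost]\label{thm:main}
Let $\Sigma\subset\{|z|\le1/2\}$ be compact, and let $f$ be continuous on $\Sigma$ with $\max|f|=1$. For $\kappa>1$, $0<\theta<1$ and $0<\epsilon\le1/100$,
\[
\frac1{25\Gamma\,\rho(13\Gamma\epsilon^{1-\theta})}\ \le\ Q_\kappa(\epsilon)\ \le\ \tO\left(\frac{n\kappa^2}{\rho(\epsilon/(4C_0\kappa))}\right).
\]
In particular, for fixed $\Sigma$, $f$ and $\kappa>1$, the complexity $Q_\kappa(\epsilon)$ is polylogarithmic in $1/\epsilon$ if and only if $1/\rho(\epsilon)$ is. Since $\theta$ is arbitrary, we also have
\[
\limsup_{\epsilon\to0}\frac{\log Q_\kappa(\epsilon)}{\log(1/\epsilon)}=\limsup_{\epsilon\to0}\frac{\log(1/\rho(\epsilon))}{\log(1/\epsilon)},
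\]
and the same equality holds for $\liminf$.
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{Holomorphic functions and real spectra}\label{sec:twosettings}

We first return to the two settings of~\cite{JA26}. Suppose $f$ is holomorphic and bounded by $B$ on $\bigcup_{w\in\Sigma}\Delta(w,\delta)$, with $\delta\le1$. Then $f/B$ is its own atlas with zero error. Given $\|f(\bA)\ket\psi\|$ up to a constant factor, Theorem~\ref{thm:upper} prepares $\ket f$ for $\kappa$-admissible $\bA$ with
\[
\tO\left(\frac{n\kappa^2B}{\delta\,\|f(\bA)\ket\psi\|}\right)
\]
queries. The domain of $f$ need not be a product of planar domains.

Now let $\Sigma=[-1/2,1/2]^n$, and fix a function $f$ of class $C^k$ with $k\ge1$. For small $\delta$, its Taylor polynomials of degree $k-1$ form a $(\delta,\Or(\delta^k))$-atlas. Hence $Q_\kappa(\epsilon)=\tO(\kappa^2(\kappa/\epsilon)^{1/k})$, with a constant depending on $f$ and $n$. Thus the rate $\epsilon^{-1/k}$ of the Fourier algorithm extends to diagonalizable non-Hermitian matrices with real spectra.

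\subsection{Tangential Cauchy--Riemann equations}

An embedded real submanifold $\mathcal M\subset\C^n$ is a \emph{CR submanifold} if its complex tangent spaces $T_p\mathcal M\cap\ii T_p\mathcal M$ have constant dimension. A function satisfies the \emph{tangential Cauchy--Riemann equations} at $p$ if its differential is complex linear on this space. On an open set these are the usual Cauchy--Riemann equations. On $\mathbb R^n$ they impose no condition.

We use the theorem of Severi and Tomassini~\cite{Tom66}; see also~\cite[Chapter~I]{BER99}. It states that a real-analytic solution of these equations on a real-analytic CR submanifold is, near each point, the restriction of a holomorphic function.

\begin{theorem}[Dichotomy]\label{thm:CR}
Let $\mathcal M$ be a real-analytic CR submanifold, and let $\Sigma\subset\mathcal M\cap\{|z|\le1/2\}$ be compact and equal to the closure of its interior in $\mathcal M$. Let $f$ be real-analytic on $\mathcal M$ with $\max_\Sigma|f|=1$, and fix $\kappa>1$. If $f$ satisfies the tangential Cauchy--Riemann equations on $\Sigma$, then $Q_\kappa(\epsilon)$ is polylogarithmic in $1/\epsilon$. Otherwise $Q_\kappa(\epsilon)=\epsilon^{-1+o(1)}$.
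\end{theorem}
\begin{proof}
The equations have real-analytic coefficients. If they hold on $\Sigma$, then by the identity theorem they hold on a neighborhood of $\Sigma$ in $\mathcal M$. So each point of $\Sigma$ has a neighborhood in $\C^n$ on which $f$ has a holomorphic extension bounded by $2$. A Lebesgue number of this cover gives a $(\delta,0)$-atlas. Thus $\rho$ is bounded below, and Theorem~\ref{thm:main} applies.

Otherwise the equations fail at some interior point $p$ of $\Sigma$. There is then a complex tangent vector $v$ with $\mathrm df_p(\zeta v)=\alpha\zeta+\beta\bar\zeta$ and $\beta\ne0$. Choose a smooth map $\gamma(\zeta)=p+\zeta v+\Or(|\zeta|^2)$ from a small disk into $\Sigma$. Let $h_p$ belong to a $(\delta,\epsilon)$-atlas with $\delta\le1$. For $|\zeta|=s$ at most a small constant times $\delta$, Cauchy's estimate gives
\[
h_p(\gamma(\zeta))=h_p(p+\zeta v)+\Or(s^2/\delta).
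\]
Multiply $(f-h_p)(\gamma(se^{\ii\phi}))$ by $e^{\ii\phi}$ and average over $\phi$. The holomorphic term $h_p(p+\zeta v)$ contributes zero, and $f$ contributes $\beta s+\Or(s^2)$. Therefore
\[
|\beta|s\le\epsilon+\Or(s^2/\delta).
\]
Taking $s$ to be a sufficiently small constant times $\delta$ gives $\delta=\Or(\epsilon)$. Since $f$ is Lipschitz on $\Sigma$, we conclude that $\rho(\epsilon)=\Theta(\epsilon)$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

For example, take $f=2\bar z_1$ on the sphere $\|z\|_2=1/2$. For $n=1$ there are no complex tangents, and the cost is polylogarithmic. For $n\ge2$ the equations fail wherever $z_1=0$, and the cost is $\epsilon^{-1+o(1)}$.

\subsection{Fractional exponents}

If the dimension of the complex tangent space jumps, intermediate costs appear. The following surface has a complex tangent only at the origin.

\begin{theorem}\label{thm:fractional}
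Let $\Sigma=\{(\zeta,|\zeta|^2):|\zeta|\le1/2\}$ and $f=(2\bar z_1)^k$ for a fixed integer $k\ge1$. Then $Q_1(\epsilon)=\Or(1)$, whereas $Q_\kappa(\epsilon)=\epsilon^{-1/k+o(1)}$ for every fixed $\kappa>1$.
\end{theorem}
\begin{proof}
For $\kappa=1$ we have $f(\bA)=(2A_1^\dagger)^k$, which has an exact block-encoding with $k$ queries and normalization $2^k$. For $\kappa>1$, it suffices by Theorem~\ref{thm:main} to show that $\rho(\epsilon)=\Theta(\epsilon^{1/k})$.

Let $h_0$ belong to a $(\delta,\epsilon)$-atlas with $\delta\le1$, and put $s=\delta/2$. Since $h_0(\cdot,s^2)$ is holomorphic on $|z_1|<\delta$,
\[
\delta^k=\left|\frac1{2\pi}\int_0^{2\pi}(f-h_0)(se^{\ii\phi},s^2)\,e^{\ii k\phi}\,\mathrm d\phi\right|\le\epsilon.
\]
Conversely, let $\delta=\epsilon^{1/k}/(22k)$. If $|w_1|\le10k\delta$, take $h_w=0$. Its error is at most $(22k\delta)^k=\epsilon$. Otherwise take $h_w(z)=(2z_2/z_1)^k$, which equals $f$ on $\Sigma\cap\Delta(w,\delta)$. On $\Delta(w,\delta)$,
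\[
|h_w|\le\left(\frac{2(|w_1|^2+\delta)}{|w_1|-\delta}\right)^k\le\left(\frac{1+1/(5k)}{1-1/(10k)}\right)^k<2.\qedhere
\]
\end{proof}

\subsection{Conjugation of eigenvalues}

Our last example shows that the block-encoding bound of Theorem~\ref{thm:upper} is optimal in $\kappa$ and $\epsilon$ simultaneously, up to logarithms.

\begin{theorem}\label{thm:conj}
Let $n=1$, $\Sigma=\{|z|\le1/2\}$, $\kappa\ge2$ and $0<\epsilon\le1/40$. The matrix $A^c$ can be block-encoded to error $\epsilon$ for all $\kappa$-admissible $A$, with normalization $\tO(\kappa)$ and $\tO(\kappa^2/\epsilon)$ queries. Every such circuit makes $\Omega(\kappa^2/\epsilon)$ queries, whatever its fixed normalization, even for $2\times2$ matrices.
\end{theorem}
\begin{proof}
The constants $h_w=\bar w$ form a $(\delta,\delta)$-atlas for $\bar z$. The upper bound is Theorem~\ref{thm:upper} with $\delta=\epsilon/(C_0\kappa)$.

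For the lower bound, let $t=10\epsilon$, $s=\frac14\sin\phi$, and
\[
A=\begin{pmatrix}0&t+\ii s\\s&0\end{pmatrix}
=\frac t2(\sigma_x+\ii\sigma_y)+\frac{e^{\ii\phi}-e^{-\ii\phi}}{8\ii}\begin{pmatrix}0&\ii\\1&0\end{pmatrix}.
\]
An LCU with fixed weights gives a block-encoding of $A$ with normalization $1$ whose entries are trigonometric polynomials of degree at most $1$ in $\phi$. So the $(1,2)$ entry of the matrix encoded by a circuit with $q\ge1$ queries is a trigonometric polynomial $F(\phi)$ of degree at most $q$.

For $s\ne0$, a diagonal similarity of condition number $(|t+\ii s|/|s|)^{1/2}$ turns $A$ into a multiple of a unitary. Also $\|A\|\le1/2$. Hence $A$ is $\kappa$-admissible whenever $|s|\ge s_0:=t/(\kappa^2-1)$. Its eigenvalues are $\pm\lambda$ with $\lambda^2=s(t+\ii s)$. Therefore $A^c=(\bar\lambda/\lambda)A$, and
\[
(A^c)_{12}=\operatorname{sgn}(s)\sqrt{t^2+s^2}.
\]
Let $G(\phi)=F(\phi)-\frac14\sin\phi$ and $\phi_0=\arcsin(4s_0)\le2\pi s_0$. Correctness, together with $s_0\le t/3$, gives
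\[
|G(\phi)|\le1.1\,t\quad\text{when }|s|\ge s_0,\qquad |G(\phi_0)-G(-\phi_0)|\ge2(t-s_0-\epsilon)>t.
\]
Suppose that $q\phi_0\le1/5$. Every angle is within $\phi_0$ of an angle with $|s|\ge s_0$. Bernstein's inequality $\|G'\|_\infty\le q\|G\|_\infty$ thus gives $\|G\|_\infty\le1.1\,t+\|G\|_\infty/5$, so $\|G\|_\infty\le1.375\,t$. Applying it again gives $|G(\phi_0)-G(-\phi_0)|\le0.55\,t$, a contradiction. Hence
\[
q>\frac1{5\phi_0}\ge\frac{\kappa^2-1}{100\pi\epsilon}.\qedhere
\]
\end{proof}

{\small
\begin{thebibliography}{WZDCG26}

\bibitem[ACLY24]{ACLY24} D.~An, A.~M. Childs, L.~Lin, and L.~Ying. Laplace transform based quantum eigenvalue transformation via linear combination of Hamiltonian simulation. arXiv:2411.04010, 2024.

\bibitem[AP11]{AP11} A.~Aleksandrov and V.~Peller. Operator and commutator moduli of continuity for normal operators. arXiv:1108.4637, 2011.

\bibitem[BBBV97]{BBBV97} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.}, 26:1510--1523, 1997.

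\bibitem[BBC+01]{BBCMW01} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM}, 48:778--797, 2001.

\bibitem[Ber71]{Ber71} F.~A. Berezin. Wick and anti-Wick operator symbols. \emph{Math. USSR-Sb.}, 15:577--606, 1971.

\bibitem[BER99]{BER99} M.~S. Baouendi, P.~Ebenfelt, and L.~P. Rothschild. \emph{Real Submanifolds in Complex Space and Their Mappings}. Princeton University Press, 1999.

\bibitem[BSS23]{BSS23} Y.~Borns-Weil, T.~Saffat, and Z.~Stier. A quantum algorithm for functions of multiple commuting Hermitian matrices. arXiv:2302.11139, 2023.

\bibitem[DS26]{DS26} A.~M. Dalzell and Y.~Su. Quantum oblique eigenprojection. arXiv:2609.40254, 2026.

\bibitem[Dyn93]{Dyn93} E.~M. Dyn'kin. The pseudoanalytic extension. \emph{J. Anal. Math.}, 60:45--70, 1993.

\bibitem[Fol89]{Fol89} G.~B. Folland. \emph{Harmonic Analysis in Phase Space}. Princeton University Press, 1989.

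\bibitem[GLS26]{GLS26} X.~Guti\'errez, L.~Laneve, and M.~Sanz. Quantum eigenvalue transformations for arbitrary matrices. arXiv:2604.19688, 2026.

\bibitem[GSLW19]{GSLW19} A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. In \emph{STOC}, 2019. arXiv:1806.01838.

\bibitem[JA26]{JA26} S.~Jiang and D.~An. Contour-integral and Fourier transform based multivariable quantum eigenvalue transformation for commuting matrices. arXiv:2609.32262, 2026.

\bibitem[JW75]{JW75} B.~E. Johnson and J.~P. Williams. The range of a normal derivation. \emph{Pacific J. Math.}, 58:105--122, 1975.

\bibitem[JWYZ26]{JWYZ26} M.~Jing, X.~Wang, Z.~Yu, and L.~Zhang. Multivariate quantum signal processing with optimal query complexity. arXiv:2610.03393, 2026.

\bibitem[Low26]{Low26} G.~H. Low. Multivariate quantum signal processing. arXiv:2610.01125, 2026.

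\bibitem[LS24a]{LS24a} G.~H. Low and Y.~Su. Quantum eigenvalue processing. arXiv:2401.06240, 2024.

\bibitem[LS24b]{LS24b} G.~H. Low and Y.~Su. Quantum linear system algorithm with optimal queries to initial state preparation. arXiv:2410.18178, 2024.

\bibitem[MS24]{MS24} A.~Montanaro and C.~Shao. Quantum and classical query complexities of functions of matrices. In \emph{STOC}, 2024.

\bibitem[Nev17]{Nev17} O.~Nevanlinna. A functional calculus and the complex conjugate of a matrix. arXiv:1701.08597, 2017.

\bibitem[Sha19]{Sha19} C.~Shao. Computing eigenvalues of diagonalizable matrices in a quantum computer. arXiv:1912.08015, 2019.

\bibitem[SWY+26]{SWYZZ26} Z.~Shen, Y.~Wu, X.~Yuan, X.-M. Zhang, and Y.~Zhang. Quantum algorithms for multivariable polynomial transformations: from efficient synthesis to quantum channel transformations. arXiv:2610.08714, 2026.

\bibitem[Tom66]{Tom66} G.~Tomassini. Tracce delle funzioni olomorfe sulle sottovariet\`a analitiche reali d'una variet\`a complessa. \emph{Ann. Scuola Norm. Sup. Pisa}, 20:31--43, 1966.

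\bibitem[TOSU21]{TOSU21} S.~Takahira, A.~Ohashi, T.~Sogabe, and T.~S. Usuda. Quantum algorithms based on the block-encoding framework for matrix functions by contour integrals. arXiv:2106.08076, 2021.

\bibitem[WLCL26]{WLCL26} Y.~Wang, Y.~Liang, H.~Chen, and J.-P. Liu. Optimal quantum eigenvalue transformation via linear combinations of Hermitian matrices. arXiv:2607.25812, 2026.

\bibitem[WZD+26]{WZDCG26} C.~Wang, X.-N. Zhuang, M.~Dou, Z.-Y. Chen, and G.-P. Guo. Multivariate quantum signal processing on commuting Hermitian operators. arXiv:2612.38137, 2026.

\bibitem[ZWY25]{ZWY25} Y.~Zhang, Y.~Wu, and X.~Yuan. Heisenberg-limited quantum eigenvalue estimation for non-normal matrices. arXiv:2510.19651, 2025.

\end{thebibliography}
}
\end{document}
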